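# Quadratic and Isoparametric Systems for Which the Newton-Raphson Method Finds the Nearest Solution

Claude

*Autonomous unpublished manuscript*

## Introduction

A system of $m$ equations in $n$ unknowns

$$f(x)=b \tag{1}$$

whose Jacobian $J$ is rectangular or singular can be treated by the method of Ben-Israel [1]:

$$x_{p\alpha+k+1}=x_{p\alpha+k}-J^+(x_{p\alpha})\,\bigl(f(x_{p\alpha+k})-b\bigr)\qquad (0\le k<\alpha;\ p=0,1,\dots). \tag{2}$$

The generalized inverse $J^+$ is renewed after every $\alpha$ steps. The value $\alpha=0$ stands for the modified method [2], which keeps $J^+(x_0)$ throughout.

If (1) is linear and consistent, then (2) selects the solution nearest to $x_0$. We ask which nonlinear systems share this property, for all starting points where $J$ has maximal rank and all nearby attainable right-hand sides.

Boggs [3] showed that the method does not in general favor the solution of minimum norm. The limit depends smoothly on $x_0$ [4] and approximates the nearest solution [5, 6]. Exact agreement occurs for the particular equation $XX^*=I$, where (2) with $\alpha=1$ is the iteration for the polar decomposition [7]. The related question of whether continuous motion governed by $J^+$ is independent of the path was settled by Shamir and Yomdin [8]. The systems with exact agreement do not seem to have been determined.

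We determine them in four cases.

* Real quadratic systems with functionally independent equations, for any $\alpha\ge1$. These are assembled from square systems, spheres, and the three Hopf maps $\mathbb R^4\to\mathbb R^3$, $\mathbb R^8\to\mathbb R^5$, $\mathbb R^{16}\to\mathbb R^9$. For dependent quadratic equations we determine the possible families of level sets.
* One or two real equations, analytic on all of $\mathbb R^n$, with $\alpha=1$. The level sets must be parallel isoparametric submanifolds.
* Any number of such equations, with $\alpha=1$, if the property is to survive quadratic recombination of the equations. The answer is the same.
* Entire holomorphic systems, for any $\alpha$. Only trivial examples exist.

The classification for three or more real equations of higher degree, without recombination, is left open.

## Notations

Spaces are real and Euclidean unless stated otherwise, with inner product $(\cdot,\cdot)$. Matrix spaces carry the inner product $\operatorname{Re}\operatorname{tr}(x^*y)$. The range and null space of an operator are written $R(\cdot)$ and $N(\cdot)$.

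The map $f:\mathbb R^n\to\mathbb R^m$ is analytic, and $r$ is the largest rank of $J$. Points of rank $r$ are *regular*. They form an open dense set $\Omega$, on which $J^+$ is analytic. For $x\in\Omega$ put

$$H(x)=R(J^*(x)),\qquad \Pi(x)=J^+(x)J(x).$$

Vectors in $H(x)$ are *horizontal*, and those in $N(J(x))$ are *vertical*. For horizontal $u,w$ let

$$S_uw=S(u,w)=J^+f''(u,w),\qquad A_uw=(D_u\Pi)\,w, \tag{3}$$

where $D_u$ is the directional derivative. Differentiating $W=\Pi W$ shows that $A_uw$ is the vertical part of $D_uW$, for any horizontal field $W$ with $W(x)=w$.

A *Clifford system* is a set of symmetric matrices $P_0,\dots,P_d$ with $P_iP_j+P_jP_i=2\delta_{ij}I$. The vectors $P_ix$ are then mutually orthogonal and of length $\|x\|$. Products of two or three distinct $P_i$ are skew. By an orthogonal recombination, the system can be *adapted* to a given $x$, meaning that $(P_0x,x)\ge0$ and $(P_ix,x)=0$ for $i\ge1$.

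Three kinds of quadratic maps will be needed. Here $d=\dim_{\mathbb R}\mathbb F$.

**(S)** $h(x)=\|x\|^2$.

**(H)** The *Hopf map* $h(a,c)=(|a|^2-|c|^2,\ 2a\bar c)$ from $\mathbb F^2$ to $\mathbb R\times\mathbb F$, where $\mathbb F$ is the complex numbers, quaternions or octonions. Its components are $(P_ix,x)$ for a Clifford system $P_0,\dots,P_d$. Since $\|h(x)\|=\|x\|^2$, a system adapted to $x$ has $P_0x=x$.

**(P)** $h(x)=xx^*$ on $\mathbb F^l$, where $l\ge3$ and $\mathbb F$ is the complex numbers or quaternions. Here $H(x)=\{u: x^*u\in\mathbb R\}$.

## Results

Let $x_0$ and $y$ be close to a regular point, let $b=f(y)$, and let $M$ be the nearby part of the solution set of (1). The rank theorem and the implicit function theorem give the following facts, with locally uniform constants.

* $M$ is a manifold with normal spaces $H$. Hence $\Pi(a)(a'-a)=O(\|a'-a\|^2)$ for $a,a'\in M$.
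* There is exactly one small $u\in H(x_0)$ with $x_0+u\in M$, and $\|u\|\le C\operatorname{dist}(x_0,M)$.
* The solution $\hat x$ nearest to $x_0$ is the only point of $M$ with $\hat x-x_0\in H(\hat x)$.

**Theorem 1.** *In this situation the sequence (2) converges to a point $x_*\in M$. For every $\alpha\ge0$,*

$$x_*-\hat x=-A_uu+O(\|u\|^3). \tag{4}$$

*Suppose that*

$$A_vv=0\qquad\text{for all } x\in\Omega,\ v\in H(x). \tag{5}$$

*Then $x_*=\hat x$ for $\alpha=0$, while for $\alpha\ge1$*

$$x_*-\hat x=\tfrac12(-1)^\alpha A_uS_u^{\alpha}u+O(\|u\|^{\alpha+3}). \tag{6}$$

*In (4) and (6), $A$ and $S$ are evaluated at $x_0$.*

**Proof.** Put $a=x_0+u$. On $H(x_0)$ define

$$\varphi(v)=J^+(x_0)\bigl(f(x_0+v)-f(x_0)\bigr)=v+\tfrac12S(v,v)+O(\|v\|^3).$$

While the first Jacobian is in use, the errors $e_k=x_k-a$ lie in $H(x_0)$ and satisfy

$$e_0=-u,\qquad e_{k+1}=e_k-\varphi(u+e_k)+\varphi(u).$$

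Hence $\|e_{k+1}\|\le C\|u\|\,\|e_k\|$, and $x_*=a$ if $\alpha=0$. By induction,

$$e_k=\tfrac12(-1)^{k-1}S_u^ku+O(\|u\|^{k+2})\qquad(k\ge1).$$

Let $\alpha\ge1$ and $e=e_\alpha$. Let $u'$ and $a'=x_\alpha+u'$ be the analogues of $u$ and $a$ for the starting point $x_\alpha$. Then $u'=O(\|e\|)$ and $a'-a=e+u'$.

At the point $a$, the horizontal part of $a'-a$ and the vertical part of $u'$ are both $O(\|e\|^2)$. Therefore

$$a'-a=(I-\Pi(a))e+O(\|e\|^2)=-A_ue+O(\|u\|^{\alpha+3}).$$

In particular $u'=O(\|u\|^{\alpha+1})$ and $a'-a=O(\|u\|^3)$. Repeating these two estimates in the later rounds proves convergence to a point of $M$, and gives

$$x_*=a+\tfrac12(-1)^\alpha A_uS_u^\alpha u+O(\|u\|^{\alpha+3}). \tag{7}$$

Now write $\hat x=a+\delta$. Then $\|\delta\|\le2\|u\|$, and

$$(I-\Pi(\hat x))\delta=-(I-\Pi(\hat x))u,\qquad \Pi(\hat x)\delta=O(\|\delta\|^2).$$

These relations give first $\delta=O(\|u\|^2)$ and then $\delta=A_uu+O(\|u\|^3)$. This proves (4).

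Condition (5) says that the vector field $(\dot x,\dot v)=(v,0)$ is tangent to the manifold $\{(x,v):\Pi(x)v=v\}$. Thus a straight line which starts horizontally stays horizontal while it remains in $\Omega$. Hence $u\in H(a)$ and $\hat x=a$. The remaining assertions follow from this and (7). Q.E.D.

**Definition.** The map $f$ is *$\alpha$-exact* if every regular point has a neighborhood $U$ such that $x_*=\hat x$ whenever $x_0\in U$ and $b\in f(U)$.

**Remark.** By Theorem 1, $f$ is $0$-exact if and only if (5) holds, that is, $A_vw=-A_wv$. If $f$ is $\alpha$-exact for some $\alpha\ge1$, then (5) holds, and also

$$A_vS_v^\alpha v=0\qquad\text{for all } x\in\Omega,\ v\in H(x). \tag{8}$$

**Lemma.** *Suppose that for every $x\in\Omega$ and $u\in H(x)$ there is a subspace $K\ni u$ such that*

$$K\subset H(y),\qquad J^+(y)\bigl(f(y')-f(y'')\bigr)\in K \tag{9}$$

*for all $y,y',y''\in x+K$ with $y$ regular. Then $f$ is $\alpha$-exact for every $\alpha$.*

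**Proof.** The first condition gives $\Pi(x+tu)u=u$ for small $t$, hence (5) and $\hat x=x_0+u$. The second keeps the sequence (2) in $x_0+K\subset x_0+H(x_0)$, where $x_0+u$ is the only nearby solution. Q.E.D.

**Theorem 2.** *Let the components of $f$ be real polynomials of degree at most two.*

*(a) Suppose $f$ is $\alpha$-exact for some $\alpha\ge1$. Then, after a rigid motion and the omission of unknowns which do not occur, the unknowns split into groups $z,x_1,\dots,x_t$ such that near each regular point $f$ has the same level sets as*

$$\bigl(z,\ h_1(x_1),\dots,h_t(x_t)\bigr), \tag{10}$$

*with each $h_j$ of type (S), (H) or (P). Conversely, every map (10) is $\alpha$-exact for all $\alpha$.*

*(b) Suppose $r=m$. Then $f$ is $\alpha$-exact for some $\alpha\ge1$ if and only if the same operations, together with an invertible affine change of the equations, bring it to the form*

$$\Bigl(g\bigl(z,\|x_1\|^2,\dots,\|x_t\|^2\bigr),\ h_{s+1}(x_{s+1}),\dots,h_t(x_t)\Bigr), \tag{11}$$

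*where $0\le s\le t$, the $h_j$ are Hopf maps, and $g$ has $\dim z+s$ components. In that case $f$ is $\alpha$-exact for all $\alpha$.*

**Proof.** *Sufficiency.* We verify (9) for each type. For (S), take $K=\mathbb Rx$.

For (H), adapt the Clifford system to $x$, and choose $P_1$ so that $u\in K=\operatorname{span}(x,P_1x)$. For $0\ne y\in K$ the vectors $P_0y,P_1y$ span $K$, so $K\subset H(y)$. Moreover, for real $a,c$,

$$h(ax+cP_1x)=\|x\|^2\,(a^2-c^2,\ 2ac,\ 0,\dots,0). \tag{12}$$

Thus $h(K)$ lies in a plane. This plane must be $J(y)K$, and (9) follows.

For (P), choose a real plane $K$ containing $x$ and $u$ on which all products $y^*y'$ are real. Given $0\ne y\in K$, let $e=y/\|y\|$ and $e'$ be an orthonormal basis of $K$. Then $h(K)$ lies in the span of

$$ee^*,\qquad ee'^*+e'e^*,\qquad e'e'^*.$$

The first two matrices span $J(y)K$, and the third is orthogonal to $R(J(y))$. Again (9) follows.

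For (10), take the direct sum $K$ of these subspaces and the whole $z$-space. The same $K$ serves for (11). Indeed, by a count of dimensions, (11) has at its regular points the horizontal spaces of the corresponding map (10). It sends $x+K$ into a space of dimension $\dim z+s+2(t-s)=\dim K$, which is therefore $J(y)K$. Finally, when $r=m$, an invertible affine change of the equations leaves (2) unchanged on $\Omega$.

*Necessity.* There are four steps.

*Step 1. Splitting the unknowns.* Let $\mathcal B$ be the space of fields $Px+a$, with $P$ symmetric, which are horizontal throughout $\Omega$. It contains the gradients of the components of $f$, so its values at $x\in\Omega$ fill $H(x)$. The vector $A_v(Px+a)$ is the vertical part of $Pv$. The skew symmetry of $A$ therefore gives

$$W=Px+a\in\mathcal B,\quad W'=P'x+a'\in\mathcal B\quad\Longrightarrow\quad PW'+P'W\in\mathcal B. \tag{13}$$

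Let $Z$ be the space of constant fields in $\mathcal B$. By (13), each $P$ preserves $Z$, and hence $Z^\perp$. Every symmetric affine field on $Z$ belongs to $\mathcal B$. So $\mathcal B$ is the direct sum of these fields and a space $\mathcal B'$ of fields on $Z^\perp$. A field in $\mathcal B'$ is determined by its matrix, since $\mathcal B'$ contains no nonzero constant.

These matrices form a space $\mathcal J$ closed under $PP'+P'P$. Let $E$ be the orthogonal projection onto the sum $X$ of their ranges. Then $E\in\mathcal J$, because $E$ is a polynomial without constant term in the sum of the squares of a basis.

Let $Ex+c\in\mathcal B'$. By (13), $c=Ec$, so a translation makes $c=0$. For any $Px+a\in\mathcal B'$, (13) now gives $2Px+Ea\in\mathcal B'$. Thus $Ea=2a$, and $a=0$.

We use the structure theorem for Jordan algebras of symmetric matrices [9, 10]. It states that a space of symmetric operators on $X$ which contains the identity and is closed under $PP'+P'P$ is a direct sum of spaces $\mathcal J_j$. These act on the summands of an orthogonal decomposition $X=\bigoplus X_j$, and each is one of the following:

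1. the multiples of $I$;
2. the span of $I$ and a Clifford system $P_0,\dots,P_d$, with $d\ge1$;
3. the Hermitian $l\times l$ matrices over $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, with $l\ge3$, acting on $\mathbb F^{l\times k}$ from the left.

Consequently, for $x\in\Omega$,

$$H(x)=Z\oplus\mathcal J_1x_1\oplus\dots\oplus\mathcal J_tx_t. \tag{14}$$

Each component of $f$ is a quadratic polynomial in $z\in Z$ plus a sum of quadratic forms in the $x_j$, with matrices in $\mathcal J_j$. The tensor $A$ acts separately on each block $X_j$ and ignores $Z$. No block has $\mathcal J_jx_j=X_j$, for such a block would lie in $Z$.

*Step 2. Reduction to $\alpha=1$.* Put $x'=Ex$ and, for horizontal $v$, put $v'=Ev$. Step 1 gives

$$S(x',v)=v',\qquad S(v,v')=S(v',v'),\qquad A_{x'}=0,\qquad A_v=A_{v'}=A_{v'}E.$$

Let $u=v+\tau x'$, so that $S_u=S_v+\tau E$ and $A_u=A_v$. By induction on $k\ge1$,

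$$S_u^ku=\tau^{k+1}x'+(k+1)\tau^kv'+\tau^{k-1}\sigma_k+\text{lower powers of }\tau,$$

where $\sigma_1=S(v,v)$ and $\sigma_{k+1}=E\sigma_k+(k+1)S(v',v')$.

Apply (8) to $u$ and take the coefficient of $\tau^{\alpha-1}$. This gives

$$A_v\bigl[S(v,v)+c\,S(v',v')\bigr]=0$$

with a constant $c\ge0$. The case $v=v'$ shows that $A_{v'}S(v',v')=0$. Hence

$$A_vS(v,v)=0\qquad\text{for all } v\in H(x). \tag{15}$$

We also need (15) in dual form. For $w\in H(x)$, let $q_w=(\lambda,f)$ with the fixed vector $\lambda=J^+(x)^*w$, and let $Q_w$ be the Hessian of $q_w$. Then

$$\operatorname{grad}q_w(x)=w,\qquad (Q_wv,v)=(w,S(v,v)). \tag{16}$$

Thus (15) gives

$$w\in R(A_v^*)\quad\Longrightarrow\quad (Q_wv,v)=0. \tag{17}$$

*Step 3. The possible blocks.* Fix a block, and write $x$ for the component $x_j$ of a regular point. This component ranges over an open dense set.

Consider a block of the third kind. For a skew-Hermitian $k\times k$ matrix $\Theta$, the vector $x\Theta$ is vertical, and

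$$(A_v(Px),-x\Theta)=-(Pv,x\Theta)=(Px,v\Theta).$$

Therefore

$$v\Theta\in R(A_v^*)\qquad\text{whenever } v \text{ and } v\Theta \text{ are horizontal}. \tag{18}$$

Suppose $k\ge2$. Choose $x$ with two distinct positive singular values $s_1,s_2$, and choose unitary coordinates in which $x$ is diagonal. With matrix units $E_{ij}$, put

$$v=s_2E_{12}+s_1E_{21},\qquad \Theta=E_{21}-E_{12},\qquad w=v\Theta=s_2E_{11}-s_1E_{22}.$$

Both $v$ and $w$ are horizontal. The block $P$ of $Q_w$ satisfies $Px=w$, so $P_{11}=s_2/s_1$ and $P_{22}=-s_1/s_2$. Then

$$(Q_wv,v)=\frac{s_2^4-s_1^4}{s_1s_2}\ne0,$$

contrary to (17). Hence $k=1$. The case $\mathbb F=\mathbb R$ would give $\mathcal J_jx=X_j$, so the block is of type (P).

Consider next a block of the second kind. Adapt the system to $x$, and write $(P_0x,x)=\mu\|x\|^2$. Unless

$$\sum_i(P_ix,x)^2\equiv\|x\|^4, \tag{19}$$

we can choose $x$ with $0<\mu<1$. Then $P\mapsto Px$ is injective on $\mathcal J_j$.

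Let $v=P_1x$, and let $\sigma$ be the component of $S(v,v)$ in this block. By (16), $(Px,\sigma)=(Pv,v)$ for all $P\in\mathcal J_j$. That is,

$$(x,\sigma)=\|x\|^2,\qquad (P_0x,\sigma)=-\mu\|x\|^2,\qquad (P_ix,\sigma)=0\quad(i\ge1).$$

It follows that $\sigma=ax+cP_0x$ with $c=-2\mu/(1-\mu^2)\neq0$. Hence

$$A_v\sigma=c\,(P_0P_1x+\mu P_1x)\ne0,$$

contrary to (15).

So (19) holds. Write $x=x^++x^-$ according to the eigenspaces $X^\pm$ of $P_0$. Then (19) reads

$$\sum_{i\ge1}(P_ix^+,x^-)^2=\|x^+\|^2\|x^-\|^2 .$$

Thus $\dim X^\pm=d$, and $(c,x^+)\mapsto\sum_{i\ge1}c_iP_ix^+$ is a norm-preserving multiplication of $d$-dimensional spaces. By Hurwitz's theorem [11], it is orthogonally equivalent to the multiplication of the reals, complex numbers, quaternions or octonions. The real case gives $\mathcal J_jx=X_j$, so the block is of type (H).

Blocks of the first kind are of type (S). By (14), $f$ and (10) have the same horizontal spaces on $\Omega$. This proves (a).

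*Step 4. Independent equations.* Now let $r=m$. In a block of type (P) or (H), consider the following pairs $v,w$.

* In type (P), take any $w$ with $x^*w=0$, and $v=wi$.
* In type (H), take $v=P_1x$ and $w=P_2x$, for any system adapted to $x$.

In both cases $w=A_v^*\xi$ with $\xi$ in the same block. In the first case this follows from (18). In the second, $\xi=P_2P_1x$ is vertical and $(A_v(P_ix),\xi)=(P_ix,w)$ for all $i$.

We claim that $q_w$ depends on this block alone. For horizontal $\tilde v$ orthogonal to the block, we also have $w=A^*_{v+\tilde v}\xi$. So (17) gives $(Q_w\tilde v,\tilde v)=0$. The $z$-part of $q_w$ thus has zero Hessian and a critical point, and is constant.

In any other block $X_i$, the matrix $P$ of $q_w$ satisfies $Px_i=0$, and its quadratic form vanishes on $\mathcal J_ix_i$. In types (S) and (P) this immediately gives $P=0$. In type (H), with a system adapted to $x_i$, the first condition gives $P=\tau(I-P_0)$. The second, applied to $P_1x_i$, gives $\tau=0$. The claim is proved.

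Let $\mathcal F$ be the space of those $P\in\mathcal J_j$ for which $(Px,x)$ is, up to an additive constant, a linear combination of the components of $f$.

Suppose the block is of type (P), with real dimension $\nu=dl$. By the claim, $\mathcal Fx$ contains every $w$ with $x^*w=0$. For generic $x$, some $P\in\mathcal F$ has $(Px,x)\ne0$, so $\mathcal Fx=\mathcal J_jx$. Since $r=m$, the map $P\mapsto Px$ is injective on $\mathcal F$. Hence

$$\dim\mathcal F=\nu-d+1 .$$

Again because $r=m$, the form $\frac12(P\,\cdot,\cdot)$ with $P\in\mathcal F$ equals $q_{Px}$ up to a constant. So (17) gives

$$(Px,x)=0\quad\Longrightarrow\quad(P^3x,x)=0 . \tag{20}$$

Choose $P\in\mathcal F$ with $(Px,x)=0$ and $Px\ne0$. Its quadratic form has real rank at least $2d\ge4$, and so is irreducible. Near $x$ its zero set is a smooth hypersurface on which (20) applies. Therefore $P^3$ is a multiple of $P$. The same argument applies to all nearby elements of $\mathcal F$. Linear dependence of $P$ and $P^3$ is an algebraic condition, so it holds throughout $\mathcal F$.

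The nonzero eigenvalues of each $P\in\mathcal F$ are thus $\pm|P|$, where $|P|$ is the operator norm. Their multiplicities are constant on the connected set $\mathcal F\setminus\{0\}$. Comparing $P$ with $-P$ shows that both equal the same integer $e$. Hence

$$\operatorname{tr}P=0,\qquad \operatorname{tr}P^2=2e|P|^2,$$

with traces taken over $\mathbb R$. In particular, $|\cdot|$ is a Euclidean norm on $\mathcal F$. Let $F_i$ be an orthonormal basis.

For generic $x$ some $P\in\mathcal F$ has $Px=x$, and then $|P|=1$. Consequently, for generic and hence for all $x$,

$$\sum_i(F_ix,x)^2=\max_{|P|=1}(Px,x)^2=\|x\|^4 .$$

Taking the Laplacian gives $2\sum F_i^2=(\nu+2)I$. Taking the trace gives

$$4e\,(\nu-d+1)=\nu(\nu+2).$$

So $\nu-d+1=d(l-1)+1$ divides $d^2-1$. For $l\ge3$ this is impossible, since none of $5,7,\dots$ divides $3$, and none of $9,13,17,\dots$ divides $15$. Thus no block is of type (P).

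In a block of type (H), the matrix of $q_w$ is $P_2+\tau(I-P_0)$ for some $\tau$. By (17), $2\tau\|x\|^2=0$. Hence $\mathcal F$ contains every element of the span of the Clifford system that is orthogonal to $P_0$. The adapted $P_0$ varies with $x$, so $\mathcal F$ contains the whole system.

The components of all the Hopf maps are therefore affine combinations of the equations. Subtracting them from the remaining equations leaves functions of $z$ and the $\|x_j\|^2$. By (14), these remaining equations number $\dim Z+s$, where $s$ is the number of blocks of type (S). This is (11). Q.E.D.

**Remarks.** (a) Step 1 uses only (5). The idea of attaching a Jordan algebra to the quadratic functions constant on equidistant leaves is taken from Mendes and Radeschi [12], who classify the foliations of spheres defined by such functions. Steps 2 to 4 describe the additional restrictions caused by renewing the Jacobian.

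(b) When $r<m$, the sequence (2) depends on the weights given to the equations. Part (a) classifies the level sets, but not the admissible weights.

**Definition.** A submanifold $M$ is *isoparametric* [13] if its normal bundle is flat and its principal curvatures along each local parallel normal field $\xi$ are constant. The submanifolds $\{a+\xi(a):a\in M\}$ are said to be *parallel* to $M$.

**Theorem 3.** *For $f$ analytic on $\mathbb R^n$, the following are equivalent.*

*(i) All the maps*

$$f+\bigl((\lambda,f)-c\bigr)^2e\qquad(c\in\mathbb R;\ \lambda,e\in\mathbb R^m;\ (\lambda,e)=0), \tag{21}$$

*which have the same level sets as $f$, are $1$-exact.*

*(ii) $A=0$ on $\Omega$.*

*(iii) Near each regular point the level sets of $f$ are parallel isoparametric submanifolds.*

*These conditions imply that $f$ is $\alpha$-exact for all $\alpha$. If $m\le2$, they hold as soon as $f$ itself is $1$-exact.*

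**Proof.** Assume (i), and let $v,w\in H(x)$ be independent. Take $e=J(x)w$, take $\lambda\perp e$ with $(\lambda,J(x)v)=1$, and put $c=(\lambda,f(x))$. Passing from $f$ to (21) leaves $J(x)$ and $A$ unchanged, and adds $2w$ to $S(v,v)$. So (8) gives $A_vw=0$. Together with (5), this is (ii).

Assume (ii). The symmetric matrix $D_v\Pi$ interchanges horizontal and vertical vectors, so it vanishes for horizontal $v$. Thus $\Pi$ is constant on short horizontal segments. By analyticity,

$$N(J(y))\supset N(J(x))\qquad\text{for all } y\in x+H(x). \tag{22}$$

The Lemma applies with $K=H(x)$. Condition (ii) is shared by all the maps (21), so (i) follows as well.

To deduce (iii), let $M$ be a small connected piece of a level set in $\Omega$. A nearby level set has the form $\{a+\xi(a):a\in M\}$ with $\xi(a)\in H(a)$. By (22), its tangent space at $a+\xi(a)$ is that of $M$ at $a$. So $\xi$ is a parallel normal field. Every small normal vector extends in this way, and hence the normal bundle is flat.

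Write the parallel normal fields as $\xi_c$, depending linearly on $c\in\mathbb R^r$. The function

$$G(c)=f(a+\xi_c(a))$$

is independent of $a$ for small $c$, hence for all $c$. It has rank $r$ outside a proper analytic set $C$.

For $c\notin C$, the point $y=a+\xi_c(a)$ is regular, and $H(y)=H(a)$ by (22). Therefore

$$a=y-J^+(y)\,G'(c)\,c .$$

The map $a\mapsto y$ thus has a smooth left inverse. Its differential $I-T_c(a)$, where $T_c$ is the shape operator, must be nonsingular.

The shape operators commute, because the normal bundle is flat. So

$$\det(I-T_c(a))=\prod_i\bigl(1-(\kappa_i(a),c)\bigr),$$

and each nonzero $\kappa_i(a)$ defines a hyperplane contained in $C$. A proper analytic set contains at most countably many hyperplanes. The displayed polynomial in $c$ therefore has only countably many possibilities. It depends continuously on $a$, so it is constant on $M$. This proves (iii).

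Conversely, (iii) makes $H$ constant on $x+H(x)$ near $x$, which gives (ii).

Finally, let $m\le2$ and let $f$ be $1$-exact. For $r\le1$, condition (5) is already (ii). Let $r=2$, and suppose $A\ne0$ near some regular point.

For $v=J^*\lambda$ and vertical $\eta$ we have $D_\eta\|J^*\lambda\|^2=2(A_vv,\eta)=0$. Thus $JJ^*$ is locally constant on level sets. So $f$ is locally a Riemannian submersion onto a plane domain with metric $(JJ^*)^{-1}$. The geodesics of this metric are the curves $f(x+\tau v)$ with $v$ horizontal. Its curvature is $3\|A_vw\|^2$ for orthonormal horizontal $v,w$ [14].

Since $A$ is skew and nonzero on a plane, (8) forces $S(v,v)$ to be a multiple of $v$. The geodesics are therefore straight lines. By Beltrami's theorem, a metric with straight geodesics has constant curvature.

Fix a horizontal line $x+\tau v$ with $\|v\|=1$. Along it, let $w(\tau)$ be a unit horizontal field orthogonal to $v$. Then $w'=A_vw$ has constant nonzero length for small $\tau$.

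On the level set through $x$ put $\xi(a)=J^+(a)J(x)v$. By uniqueness of geodesics, $f(a+\tau\xi(a))$ is independent of $a$. So the vertical space at $x+\tau v$ is spanned by the vectors $\eta+\tau D_\eta\xi$, with $\eta$ vertical at $x$. These are affine in $\tau$. Hence $w=W/\|W\|$ for a polynomial vector $W(\tau)$.

It follows that $\|w'\|^2$ is a rational function of $\tau$, bounded by $\|W'\|^2/\|W\|^2$. It tends to zero at infinity and cannot be a nonzero constant. This contradiction proves (ii). Q.E.D.

**Remarks.** (a) The implication from (ii) to (iii) is close to known results on analytic transnormal maps [15].

(b) Complete isoparametric submanifolds are products of an affine space and compact irreducible factors [13]. Each factor is a sphere, an isoparametric hypersurface of a sphere, or an orbit of the isotropy representation of a symmetric space [16].

**Corollary.** *An entire holomorphic map $f:\mathbb C^n\to\mathbb C^m$ is $\alpha$-exact for some $\alpha\ge0$ if and only if it depends only on the orthogonal projection of $x$ onto a fixed complex subspace whose dimension is the maximal complex rank of $J$.*

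**Proof.** The stated condition means that $H$ is constant, which is sufficient by the Lemma.

For necessity, note that the fields $J^*\lambda$ are antiholomorphic. So $A_vw$ is antilinear in $v$ and linear in $w$. Replacing $w$ by $iw$ in $A_vw+A_wv=0$ gives $A=0$.

By Theorem 3, the level sets are locally parallel. Being complex submanifolds, they are all minimal. Hence each shape operator $T$ satisfies $\operatorname{tr}\,T(I-\tau T)^{-1}=0$ for small $\tau$. This gives $\operatorname{tr}T^2=0$, so $T=0$.

Thus $\Pi$ has zero derivative in vertical as well as horizontal directions. Since $\Omega$ is connected, $H$ is constant. Q.E.D.

## Examples

**Example 1.** For a Hopf map with $\alpha=1$ and $b\ne0$, the conclusion is global: (2) converges to the nearest solution from every $x_0$ whose nearest solution is unique.

To see this, put $P_b=\sum b_iP_i/\|b\|$. The solutions form a sphere about the origin in the $+1$ eigenspace of $P_b$. The nearest one is unique exactly when $(I+P_b)x_0\ne0$, and is then a multiple of this vector.

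Adapt the system to $x_0$ so that $P_b\in\operatorname{span}(P_0,P_1)$. Then the nearest solution lies in $K=\operatorname{span}(x_0,P_1x_0)$. By (12), the iteration on $K$ is the complex square root iteration $\zeta\mapsto\frac12(\zeta+\beta/\zeta)$. This squares the ratio $(\zeta-\sqrt\beta)/(\zeta+\sqrt\beta)$ at each step, so it converges to the nearer root.

For instance, with unknowns $x=(y_1,\dots,y_4)$, the system

$$y_1^2+y_2^2-y_3^2-y_4^2=1,\qquad y_1y_3+y_2y_4=0,\qquad y_2y_3-y_1y_4=0$$

has as its solutions the unit circle in the $(y_1,y_2)$-plane. One sequence of iterates is:

| $p$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $y_1$ | 0.6 | 0.45 | 0.585 | 0.598382 | 0.600001 |
| $y_2$ | 0.8 | 0.60 | 0.780 | 0.797843 | 0.800002 |
| $y_3$ | 0 | 0 | 0 | 0 | 0 |
| $y_4$ | 1.0 | 0.25 | −0.075 | 0.001716 | −0.000005 |

Step 4 showed that $A\ne0$ for Hopf maps. The restriction $m\le2$ in the last assertion of Theorem 3 is therefore sharp.

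**Example 2.** Let $f(X)=XX^*$ on real $l\times l$ matrices, with $l\ge3$. The horizontal vectors are $v=PX$ with $P$ symmetric. Since $Pv=P^2X$ is again horizontal, $f$ is $0$-exact. By Step 3, it is not $\alpha$-exact for any $\alpha\ge1$.

Near a nonsingular $X$, the modified method thus always finds the nearest factor of the right-hand side, and renewing the Jacobian destroys this property. The exactness of the polar iteration [7] depends on its special right-hand side $I$.

**Example 3.** On real symmetric $l\times l$ matrices, consider

$$\operatorname{tr}X^k=b_k\qquad(k=1,\dots,l).$$

The regular points are the matrices with distinct eigenvalues, and $H(X)$ consists of the symmetric matrices commuting with $X$. This space is the same at all regular points of $X+H(X)$, so $A=0$. For every $\alpha$, a start near a regular solution leads to the nearest matrix with the prescribed spectrum.

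## References

1. A. Ben-Israel. A Newton-Raphson method for the solution of systems of equations. *J. Math. Anal. Appl.* **15** (1966), 243-252.
2. A. Ben-Israel. A modified Newton-Raphson method for the solution of systems of equations. *Israel J. Math.* **3** (1965), 94-98.
3. P. T. Boggs. The convergence of the Ben-Israel iteration for nonlinear least squares problems. *Math. Comp.* **30** (1976), 512-522.
4. W.-J. Beyn. On smoothness and invariance properties of the Gauss-Newton method. *Numer. Funct. Anal. Optim.* **14** (1993), 503-514.
5. Z. Zeng. A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180.
6. R. Zhang. Newton retraction as approximate geodesics on submanifolds. arXiv:2006.14751.
7. N. J. Higham. Computing the polar decomposition, with applications. *SIAM J. Sci. Statist. Comput.* **7** (1986), 1160-1174.
8. T. Shamir and Y. Yomdin. Repeatability of redundant manipulators: mathematical solution of the problem. *IEEE Trans. Automat. Control* **33** (1988), 1004-1009.
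9. P. Jordan, J. von Neumann and E. Wigner. On an algebraic generalization of the quantum mechanical formalism. *Ann. of Math.* **35** (1934), 29-64.
10. S. T. Jensen. Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Ann. Statist.* **16** (1988), 302-322.
11. A. Hurwitz. Über die Composition der quadratischen Formen von beliebig vielen Variabeln. *Nachr. Ges. Wiss. Göttingen* (1898), 309-316.
12. R. Mendes and M. Radeschi. Singular Riemannian foliations and their quadratic basic polynomials. *Transform. Groups* **25** (2020), 251-277.
13. C.-L. Terng. Isoparametric submanifolds and their Coxeter groups. *J. Differential Geom.* **21** (1985), 79-107.
14. B. O'Neill. The fundamental equations of a submersion. *Michigan Math. J.* **13** (1966), 459-469.
15. M. M. Alexandrino. Integrable Riemannian submersion with singularities. *Geom. Dedicata* **108** (2004), 141-152.
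16. G. Thorbergsson. Isoparametric foliations and their buildings. *Ann. of Math.* **133** (1991), 429-446.
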